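# Identifying Symmetric Graph Filters on a Fixed Signal Budget: Sharp Worst-Case Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a symmetric graph filter on $N$ nodes can be identified from $M$ diffusion processes whose inputs are known only through their covariances. For $2\le M<N$ and any input covariances with nonsingular sum, we construct a circle of filters with identical output covariances. Apart from a global sign, they differ by matrices of rank above $4N/(M+2)-4$. This is sharp, since suitable inputs never leave more than $4N/(M+2)$ dimensions undetermined. We then allot a budget of $n$ signals to $M\le N-2$ designed processes. We assume filters of norm at most one, Gaussian inputs of average power at most one per node, and unit white Gaussian noise. For designs fixed in advance, the minimax squared error per node has order $\min\{1,N/n+1/M\}$, and a semidefinite relaxation attains it. For positive semidefinite filters the order is $\min\{1,N/n+\sqrt{N/(nM)}\}$, even with adaptive designs. In the worst case, therefore, the budget is best spent on coarse estimates of about $n/N$ covariances.

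## I. Introduction

Let $S$ be the symmetric graph-shift operator of an undirected network with $N$ nodes. Linear diffusion on the network sends an input $x$ to $Hx$, where the graph filter $H$ is a polynomial in $S$. Shafipour, Segarra, Marques and Mateos [1] infer $S$ by first identifying $H$. Their main setting has $M$ input processes with known covariances $C_m$, so that the filter must be recovered from

$$HC_mH,\qquad m=1,\dots,M. \tag{1}$$

They give conditions under which two processes are to identify an invertible filter up to sign [1, Prop. 3]. They also ask whether a fixed number $n$ of signals should be spent on few processes or on many. Their experiment favors $M=2$ [1, Sec. VI-A].

Our goal is to determine how far such results can be improved when the guarantee must hold for every bounded filter. We allow any estimator and any choice of inputs. With exact covariances, the best design leaves $4N/(M+2)-O(1)$ dimensions undetermined. Under the noisy Gaussian model of Section II, with $M\le N-2$ and $n\ge N$, the minimax errors per node are as follows.

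| Filters of norm at most one | Design | Order of the error |
|---|---|---|
| Positive semidefinite (PSD) | fixed or adaptive | $N/n+\sqrt{N/(nM)}$ |
| Symmetric | fixed | $N/n+1/M$ |

The term $N/n$ is unavoidable even if the input realizations are observed. Covariances are thus as informative as realizations, up to constants, exactly when $M$ is at least of order $n/N$.

**Relation to prior work.** The closest results are the sufficient conditions for identifiability in [1], in its tensor-based precursor for structural equation models [2], and in its directed counterpart [3], which uses four processes. Covariance matching [4] has a related guarantee for structural equation models. All of these concern invertible filters and exact covariances. Cramér–Rao bounds for Laplacian estimation appear in [5]. We know of no earlier minimax analysis of the trade-off between processes and signals in (1).

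A rank-one obstruction follows from generalized phase retrieval. Wang and Xu [6] study when there are nonzero real vectors with $u^TC_mv=0$ for all $m$, and for such vectors (1) cannot distinguish $uu^T+vv^T$ from $uu^T-vv^T$. Stable recovery from several Gram matrices is studied in [7], under priors that ensure uniqueness. Here uniqueness fails, and we determine by how much.

Our construction rests on the existence of linear spaces in intersections of complex quadrics, in the form given by Debarre and Manivel [8]. Semidefinite relaxation (SDR) with Gaussian randomization is used in [1] to search for signs, whereas we lift the filter itself. The fourth-moment and clipping argument in our rounding comes from work on noncommutative Khintchine and Grothendieck inequalities [9], [10]. The conditioning argument in our adaptive lower bound is familiar from matrix query complexity [11].

**Paper outline.** Section II defines the models. Section III treats exact covariances, and Section IV gives the minimax rates. Section V presents estimators that attain them, and Section VI concludes. Longer proofs are in the Appendix.

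**Notation.** The real symmetric $N\times N$ matrices form $\mathcal H_N$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius and nuclear norms. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The map $\mathrm{clip}_\lambda$ truncates eigenvalues to $[-\lambda,\lambda]$. It is the Frobenius projection onto a convex set, so it is nonexpansive.

## II. Problem Statement

Let $\mathcal F:=\{H\in\mathcal H_N:\|H\|\le1\}$, and let $\mathcal F^+$ be its PSD subset. As in the filter identification step of [1], no sparsity is imposed. Since the sign of $H$ is unobservable, we use the loss

$$\mathrm{err}(\hat H,H):=\frac1N\min_{\pm}\|\hat H\pm H\|_F^2 .$$

### A. Exact covariances

In the first model the matrices (1) are given. A *solution* for $H$ is any $H'\in\mathcal H_N$ with $H'C_mH'=HC_mH$ for all $m$. We say that $H$ is *determined* on a subspace $\mathcal K$ if each solution coincides on $\mathcal K$ with $H$ or with $-H$. The *ambiguity* $d(H)$ is the least codimension of such a subspace. Identifiability up to sign means $d(H)=0$.

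### B. A finite signal budget

In the second model we observe at most $n$ signals

$$y=Hx+w,\qquad x\sim\mathcal N(0,C_m),\quad w\sim\mathcal N(0,I),\quad \operatorname{tr}C_m\le N, \tag{2}$$

with fresh independent $x$ and $w$ each time. The output covariance is $\Sigma_m:=I+HC_mH$, and $\hat\Sigma_m$ is the average of $yy^T$ over process $m$.

A *fixed design* specifies at most $M$ covariances and their sample sizes deterministically in advance. An *adaptive design* may choose each covariance using past outputs and private randomness, provided that at most $M$ distinct covariances are used. Define

$$\rho(\mathcal F):=\inf_{\text{fixed designs}}\ \inf_{\hat H}\ \sup_{H\in\mathcal F}\mathbb E\,\mathrm{err}(\hat H,H),$$

where estimators may be randomized. Define $\rho_{\rm ad}$ likewise for adaptive designs.

## III. Ambiguity of Quadratic Graph Filter Identification

### A. A circle of indistinguishable filters

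Although the problem is real, we obtain its worst ambiguities from complex zeros of the forms $z^TC_mz$.

**Lemma 1** ([8, Thm. 2.1(b)]). *Let $M\ge2$, and let $\ell$ be an integer with $1\le\ell\le(2N-M)/(M+2)$. Any $M$ quadratic forms on $\mathbb C^N$ vanish on a common subspace of dimension $\ell$.*

The cited theorem requires $\ell(N-\ell)\ge M\ell(\ell+1)/2$ and $N+1\ge2\ell+M$. The first inequality is our assumption, and it implies the second when $M\ge2$.

**Proposition 1.** *Let $2\le M<N$, let $\sum_mC_m\succ0$, and put $\ell:=\lfloor(2N-M)/(M+2)\rfloor$. There are symmetric filters $H_\theta=\cos\theta\,H_0+\sin\theta\,H_{\pi/2}$ such that:*

*a) $H_\theta C_mH_\theta$ does not depend on $\theta$, for any $m$.*

*b) Both $H_\theta+H_\phi$ and $H_\theta-H_\phi$ have rank $2\ell$ unless $\theta-\phi\in\pi\mathbb Z$. Hence*

$$d(H_\theta)\ge2\ell>\frac{4N}{M+2}-4 .$$

*c) If some $C_m=I$, then $H_\theta^2$ is an orthogonal projector of rank $2\ell$.*

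**Proof:** By Lemma 1 there is $Z\in\mathbb C^{N\times\ell}$ with $Z^*Z=I$ and $Z^TC_mZ=0$ for all $m$. Set

$$F:=ZZ^T,\qquad H_\theta:=\mathrm e^{i\theta}F+\mathrm e^{-i\theta}\bar F .$$

Since $FC_mF=0$, we have $H_\theta C_mH_\theta=FC_m\bar F+\bar FC_mF$. This proves a).

The intersection of the ranges of $Z$ and $\bar Z$ is closed under conjugation, so it is spanned by real vectors. These satisfy $v^T(\sum_mC_m)v=0$ and therefore vanish. Thus $[Z,\bar Z]$ has full column rank, and $\zeta F+\bar\zeta\bar F$ has rank $2\ell$ whenever $\zeta\ne0$. Taking $\zeta=\mathrm e^{i\theta}\pm\mathrm e^{i\phi}$ proves b).

In c) we also have $Z^TZ=0$. Then $[Z,\bar Z]$ has orthonormal columns, and $H_\theta^2=ZZ^*+\bar Z\bar Z^*$. ∎

For example, let $C_1=I$, $C_2=\mathrm{diag}(1,2,3)$ and $Z\propto(1,i\sqrt2,1)^T$. After scaling, the circle contains

$$\begin{bmatrix}0&1&0\\1&0&1\\0&1&0\end{bmatrix}\quad\text{and}\quad\frac1{\sqrt2}\begin{bmatrix}1&0&1\\0&-2&0\\1&0&1\end{bmatrix}.$$

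The first is the adjacency matrix of a path. The two matrices anticommute, so the ambiguity affects the eigenvectors that [1] uses as spectral templates.

**Remark 1 (Indistinguishable topologies).** The ambiguity can persist for valid adjacency matrices and known filter coefficients. Under the hypotheses of Proposition 1, apply Lemma 1 in a subspace of dimension $N-M-1$ orthogonal to $\mathbf 1,C_1\mathbf 1,\dots,C_M\mathbf 1$. Suppose that this gives $\ell'$ columns, with $\ell'(\ell'+1)>2N$. Then some nonzero complex symmetric $\Phi$ makes the diagonal of $Z\Phi Z^T$ vanish. For small $t>0$, the matrices

$$S_\theta:=\frac{\mathbf 1\mathbf 1^T-I}{N-1}+t\operatorname{Re}(\mathrm e^{i\theta}Z\Phi Z^T)$$

describe distinct complete graphs with positive weights, unit degrees and no self-loops. The calculation in a) shows that the filters $(I+(N-1)S_\theta)/N$ have identical output covariances. For instance, this applies to any ten such processes on 100 nodes, where $\ell'=14$.

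### B. Optimality of the construction

**Proposition 2.** *Let $M\ge2$ and $C_1=I$. For Lebesgue-almost every choice of positive definite $C_2,\dots,C_M$, all $H\in\mathcal H_N$ simultaneously satisfy*

$$d(H)\le\frac{4N}{M+2}.$$

**Proof:** See Appendix A. ∎

The two propositions also give the leading constant in the best possible error.

**Corollary 1.** *Let $M\ge2$. Let $\rho_\infty$ be the infimum of the worst-case loss over $\mathcal F$, among all choices of $M$ covariances and all deterministic estimators based on (1). Then*

$$\frac4{M+3}-\frac4N\le\rho_\infty\le\frac4{M+2}.$$

**Proof:** The lower bound is trivial unless $M+1<N$. In that case, append $I$ to the covariances and apply Proposition 1. The circle lies in $\mathcal F$, and the estimator returns the same $\hat H$ at all its points. Some $H_\theta$ is Frobenius-orthogonal to $\hat H$, and there the loss is at least $2\ell/N>4/(M+3)-4/N$.

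For the upper bound, use the design of Proposition 2. Select a solution $H'$ and a subspace $\mathcal K$ of codimension $d(H')$ on which it is determined. Let $Q$ project onto $\mathcal K^\perp$, and return $\hat H=H'-QH'Q$. By symmetry, $\hat H=\pm(H-QHQ)$, and $\|QHQ\|_F^2\le d(H')$. ∎

## IV. Identification with a Fixed Signal Budget

We now adopt model (2).

### A. Positive semidefinite graph filters

One exact covariance with a nonsingular input identifies a PSD filter [1, Sec. IV-A]. With noise, the number of processes still affects the rate.

**Proposition 3.** *For $1\le M\le N-2$ and $n\ge1$,*

$$\rho(\mathcal F^+)\asymp\rho_{\rm ad}(\mathcal F^+)\asymp\min\Big\{1,\ \frac Nn+\sqrt{\frac N{nM}}\Big\}.$$

*If the inputs $x$ are also observed, the minimax error is still $\gtrsim\min\{1,N/n\}$.*

**Proof:** The lower bounds are proved in Appendix B. For the upper bound, return zero if $n<N$. Otherwise, apply Proposition 5 below with $M'=\min\{M,\lfloor n/N\rfloor\}$ processes and $\lfloor n/M'\rfloor$ signals each. ∎

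### B. Symmetric graph filters

Without the PSD assumption, the circle of Proposition 1 creates an error floor.

**Proposition 4.** *For $1\le M\le N-2$ and $n\ge1$,*

$$\rho(\mathcal F)\asymp\min\Big\{1,\ \frac Nn+\frac1M\Big\}.$$

**Proof:** Append $I$ to a given design and apply Proposition 1. Here

$$\ell=\Big\lfloor\frac{2N-M-1}{M+3}\Big\rfloor\ge\frac N{8M}.$$

The filters $H_0$ and $H_{\pi/2}$ generate identically distributed data. They are orthogonal, because $\|H_\theta\|_F^2=2\ell$ for all $\theta$. Hence every matrix $X$ satisfies $|\langle X,H_0\rangle|+|\langle X,H_{\pi/2}\rangle|\le2\sqrt\ell\,\|X\|_F$. Its average loss against the two filters is at least

$$\frac{\|X\|_F^2+2\ell-2\sqrt\ell\,\|X\|_F}{N}\ge\frac\ell N\ge\frac1{8M}.$$

Proposition 3 supplies the lower bound $\min\{1,N/n\}$, since $\mathcal F^+\subset\mathcal F$.

For the upper bound, return zero if $n<16N$. Otherwise, apply Proposition 6 below with $\min\{M,\lfloor n/(16N)\rfloor\}$ processes. ∎

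The budget question now has a worst-case answer, which follows directly from Propositions 3 and 4.

**Corollary 2.** *Let $n\ge N$ and $1\le M\le N-2$. Over either $\mathcal F$ or $\mathcal F^+$, a fixed design attains error $O(N/n)$ if $M\gtrsim n/N$. Conversely, any design with worst-case error at most $AN/n$, even an adaptive one, needs $M\gtrsim n/(A^2N)$.*

**Remark 2 (Invertible filters).** Assuming invertibility does not improve Proposition 4. Estimates can be projected onto $\mathcal F$, after which the risk is continuous in $H$. Its supremum is then unchanged on any dense subset of $\mathcal F$. The hard filters do have small singular values, however, and our bounds say nothing about classes in which these stay away from zero. Nor do they contradict the experiment in [1], which concerns one network and randomly drawn input covariances.

## V. Algorithms

Both designs concentrate each process on about $N/M$ directions, which raises its output above the noise.

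### A. A closed-form estimator for PSD filters

Partition the nodes into $M$ nonempty groups of sizes $k_m\le\lceil N/M\rceil$. Let $C_m$ be $M/2$ times the coordinate projector of group $m$. Form $A_m$ from $\hat\Sigma_m-I$ by keeping the positive parts of its $k_m$ largest eigenvalues and setting the others to zero. Return

$$\hat H:=\Big(\frac2M\sum_mA_m\Big)^{1/2}. \tag{3}$$

**Proposition 5.** *Let $M\le N$, with $P\ge N$ signals per process. For every $H\in\mathcal F^+$, the estimate (3) satisfies $\mathbb E\,\mathrm{err}(\hat H,H)\lesssim M^{-1}\sqrt{N/P}$.*

**Proof:** See Appendix C. ∎

### B. Semidefinite relaxation

Let $M\le N$, and let $\kappa$ be a large absolute integer. Let $k$ be the least even integer with $k\ge\kappa N/M$, and put $K:=Mk$. Draw $\Gamma=[\Gamma_1,\dots,\Gamma_M]\in\mathbb R^{N\times K}$ with independent $\mathcal N(0,1/K)$ entries, and then keep it fixed. Each block has $k$ columns. Set

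$$C_m:=\frac M2\Gamma_m\Gamma_m^T,\qquad q(X):=\frac1M\sum_m\operatorname{tr}(\hat\Sigma_m^{-1}XC_mX).$$

The quadratic form $q$ penalizes candidate filters that would produce energy where little was observed. We seek a large candidate with a small penalty. Over centered Gaussian random matrices $X\in\mathcal H_N$, solve

$$\max\ \mathbb E\|X\|_F^2\quad\text{s. to}\quad\mathbb EX^2\preceq I,\quad\mathbb Eq(X)\le4k. \tag{4}$$

All three expressions are linear in the covariance of $X$. Thus (4) is a semidefinite program in a matrix of order $N(N+1)/2$.

**Algorithm 1: Filter identification from coarse covariances**

1. Solve (4), and draw $\lceil100\log(2M)\rceil$ independent matrices $X$ from the optimal law.
2. Discard the draws with $q(X)>400k$.
3. Among the rest, let $Y$ be the matrix $\mathrm{clip}_{50}(X)$ of largest Frobenius norm. Return zero if no draw remains or if $Y=0$.
4. Compute $\hat T:=\max\{0,\frac2M\sum_m(\operatorname{tr}\hat\Sigma_m-N)\}$.
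5. Return $\hat H:=\mathrm{clip}_1\big(\hat T^{1/2}\,Y/\|Y\Gamma\|_F\big)$.

**Proposition 6.** *Let $M\le N$, with $P\ge16N$ signals per process. With probability at least $1/2$ over $\Gamma$, the design satisfies $\operatorname{tr}C_m\le N$ for all $m$, and Algorithm 1 satisfies*

$$\sup_{H\in\mathcal F}\mathbb E\,\mathrm{err}(\hat H,H)\lesssim\frac1M .$$

**Proof:** See Appendix D. ∎

Apart from the scalar $\hat T$, the proof needs each output covariance only to within a constant factor. The accuracy comes from the number of processes.

## VI. Concluding Summary

With exact covariances, the best choice of $M\ge2$ inputs with nonsingular sum leaves a worst-case ambiguity of $4N/(M+2)-O(1)$ dimensions. Under model (2), with $M\le N-2$, we found the minimax rates for PSD filters and, with fixed designs, for symmetric filters. Reaching the rate available with observed inputs takes on the order of $n/N$ processes.

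We have not determined the adaptive rate for symmetric filters when $M\ll n/N$. It lies between the rates in Propositions 3 and 4. The finite-sample constants are not optimized, and the algorithms have not been tested numerically. Sparsity priors on the graph may allow smaller errors.

## Appendix

We use two standard facts [12]. First, for a standard Gaussian $a\times b$ matrix $G$ with $a\le b$, we have $\mathbb E\|G\|\le\sqrt a+\sqrt b$, and its singular values satisfy

$$\Pr\Big\{\max_i|\sigma_i(G)-\sqrt b|>\sqrt a+t\Big\}\le2\mathrm e^{-t^2/2}. \tag{5}$$

Second, for a standard Gaussian vector $g$ and an absolute $c_1>0$, the Hanson–Wright inequality gives

$$\Pr\{|g^TAg-\operatorname{tr}A|>t\}\le2\exp\big(-c_1\min\{t^2/\|A\|_F^2,\ t/\|A\|\}\big). \tag{6}$$

### A. Proof of Proposition 2

Let $\mathcal W$ be the range of $H$, of dimension $r$. If $r=0$, the only solution is zero, so assume $r>0$. Let $A_m$ be the compression of $C_m$ to $\mathcal W$.

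A solution satisfies $H'^2=H^2$, so it has the same range and kernel as $H$. On $\mathcal W$, the map $O:=H^{-1}H'$ is orthogonal and satisfies $OA_mO^T=A_m$. It therefore belongs to the algebra $\mathcal Z$ of maps that commute with every $A_m$. This algebra is closed under transposition.

*Step 1: Decomposing $\mathcal W$.* Choose a skew-symmetric $T\in\mathcal Z$ of maximal rank $a_0$, possibly zero. Its range $\mathcal W_0$ is invariant under the $A_m$. On $\mathcal W_0$, the orthogonal map $J:=T(-T^2)^{-1/2}$ commutes with the $A_m$ and satisfies $J^2=-I$.

Split the orthogonal complement of $\mathcal W_0$ in $\mathcal W$ into orthogonal irreducible invariant subspaces $\mathcal W_1,\dots,\mathcal W_s$. Order their dimensions as $a_1\ge\dots\ge a_s$, with $a_1:=0$ if $s=0$. By maximality, no nonzero skew element of $\mathcal Z$ is supported on this complement. It follows that every map on $\mathcal W_1$ commuting with the $A_m$ is scalar: its skew part vanishes, and its symmetric part has invariant eigenspaces.

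Suppose that $a_1>a_0/2$. We claim that each $O\in\mathcal Z$ preserves $\mathcal W_1$. Write $O_{i1}$ for its block from $\mathcal W_1$ to $\mathcal W_i$.

- For $i\ge2$, the skew map $O_{i1}-O_{i1}^T$ lies in $\mathcal Z$. Hence $O_{i1}=0$.
- If $O_{01}\ne0$, then it is injective, and its image $\mathcal V$ is irreducible. Since $2a_1>a_0$, the subspaces $\mathcal V$ and $J\mathcal V$ intersect nontrivially, and so they coincide. Then $O_{01}^{-1}JO_{01}$ is a real scalar map with square $-I$, which is impossible.

Every orthogonal $O\in\mathcal Z$ thus acts as $\pm I$ on $\mathcal W_1$. So $H$ is determined on $\ker H\oplus\mathcal W_1$, which has codimension $d:=r-a_1$. If instead $a_1\le a_0/2$, we use $\ker H$, of codimension $d:=r$.

Put $\alpha:=a_0^2/2+\sum_{i\ge1}a_i^2$. In the first case $\alpha\le a_1r$, and in the second $\alpha\le a_0r/2\le r^2/2$. In both cases,

$$r^2-\alpha\ge rd/2. \tag{7}$$

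*Step 2: Counting dimensions.* Fix $(a_0,\dots,a_s)$. Let $\mathcal A$ be the algebra of block-diagonal matrices with these block sizes whose initial block commutes with the standard complex structure on $\mathbb R^{a_0}$. It has dimension $\alpha$. Its symmetric part has dimension

$$\beta=\frac{a_0^2}4+\sum_{i\ge1}\frac{a_i(a_i+1)}2\le\frac{\alpha+r}2,$$

and codimension $\gamma:=r(r+1)/2-\beta\ge(r^2-\alpha)/2$ in $\mathcal H_r$.

A decomposition of this type gives $U\in\mathbb R^{N\times r}$ with $U^TU=I$ and $U^TC_mU\in\mathcal A$ for all $m$. For fixed $U$, this imposes $\gamma$ independent linear conditions on each of $C_2,\dots,C_M\in\mathcal H_N$. The admissible tuples $(U,C_2,\dots,C_M)$ therefore form a vector bundle over the Stiefel manifold.

The orthogonal elements of $\mathcal A$ form a compact group of dimension $\alpha-\beta$. It acts freely on this bundle by $U\mapsto UO$, without changing the $C_m$. The dimension of the quotient manifold, minus that of $\mathcal H_N^{M-1}$, is

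$$rN-\frac{r(r+1)}2-(\alpha-\beta)-(M-1)\gamma=rN-\alpha-M\gamma .$$

If this is negative, the designs admitting this type form a null set.

There are finitely many types. For almost every design, each type that occurs thus satisfies $M(r^2-\alpha)/2\le rN-\alpha$, that is,

$$(M-2)(r^2-\alpha)\le2r(N-r).$$

By (7), $(M-2)d\le4(N-r)\le4(N-d)$. Hence $d(H)\le d\le4N/(M+2)$. ∎

### B. Proof of the lower bounds in Proposition 3

Set

$$h^2:=\min\big\{1,\max\{N/n,\sqrt{N/(nM)}\}\big\},\qquad\eta:=\frac h{8\sqrt N}.$$

Let $G$ be standard Gaussian on $\mathcal H_N$ with the Frobenius inner product, and put $H:=(h/2)I+\eta G$. Since $G$ is the symmetric part of a standard Gaussian matrix, $\mathbb E\|G\|\le2\sqrt N$. The event $\|G\|\le4\sqrt N$ therefore has probability at least $1/2$. Our prior is the law of $H$ conditioned on this event, under which $0\preceq H\preceq hI$.

*Step 1: A stronger experiment.* Write each requested covariance as $C'+C''$, where $C'$ is its spectral part with eigenvalues above $2M$. An oracle reveals $H$ on the range of $C'$ and supplies a sample $\tilde y\sim\mathcal N(0,I+HC''H)$. The experimenter can simulate (2) by adding $Hx'$ with $x'\sim\mathcal N(0,C')$, so it suffices to bound the error in this experiment. Each $C'$ has rank at most $N/(2M)$. The revealed directions therefore span at most $N/2$ dimensions in total.

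*Step 2: A reference law.* Let $\mathbb P$ be the joint law of $H$ and the experimenter's full record. Define $\mathbb Q$ by removing the conditioning from the prior and replacing each $\tilde y$ by independent $\mathcal N(0,I)$ noise. The oracle's exact answers remain truthful.

For $A=HC''H$, the relative entropy contributed by one sample is

$$\tfrac12\big(\operatorname{tr}A-\log\det(I+A)\big)\le\min\big\{\tfrac12\operatorname{tr}A,\tfrac14\|A\|_F^2\big\}\le\tfrac N2\min\{h^2,Mh^4\}.$$

The chain rule and the choice of $h$ give $D(\mathbb P\|\mathbb Q)\le\log2+N^2/2$.

*Step 3: Accurate estimates are unlikely.* Under $\mathbb Q$, the record depends on $G$ only through adaptively chosen linear functionals. Conditioning a standard Gaussian on a linear functional leaves its orthogonal component standard Gaussian. By induction, given the record, the compression of $G$ to the complement of the revealed directions is standard Gaussian in some dimension $p\ge N^2/8$.

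Bounding the Gaussian density by its maximum shows that any ball of radius $\sqrt{\epsilon p}$ has probability at most $(\mathrm e\epsilon)^{p/2}$. Take $\epsilon:=\mathrm e^{-33}$, and let $\mathcal E$ be the event $\mathrm{err}(\hat H,H)\le\epsilon\eta^2N/8$. Allowing for both signs gives $\mathbb Q(\mathcal E)\le2\mathrm e^{-2N^2}$. Since $N\ge3$, data processing yields

$$\mathbb P(\mathcal E)\le\frac{D(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal E))}\le\frac{N^2/2+2\log2}{2N^2-\log2}\le\frac12 .$$

The Bayes risk is thus at least $\epsilon h^2/1024$, as required.

If the inputs are observed, omit the oracle, take $h^2=\min\{1,N/n\}$, and replace $y$ by pure noise under $\mathbb Q$. Each sample contributes $\mathbb E\|Hx\|^2/2\le h^2N/2$ to the relative entropy, and Step 3 applies unchanged. ∎

### C. Proof of Proposition 5

We use two matrix inequalities. The Powers–Størmer inequality [13] states that $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$ for PSD matrices. The Araki–Yamagami inequality [14] states that $\|(AA^T)^{1/2}-(BB^T)^{1/2}\|_F^2\le2\|A-B\|_F^2$ for square matrices.

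Since $k_m\le2N/M$, the design meets the power constraint. Fix a process and drop its index. Its data matrix is $R\Xi+W$, where $R$ consists of $k$ columns of $\sqrt{M/2}\,H$. Here $\Xi\in\mathbb R^{k\times P}$ and $W\in\mathbb R^{N\times P}$ are independent standard Gaussian matrices.

Write $\Xi=(\Xi\Xi^T)^{1/2}Q$ with $QQ^T=I$. Then $\hat\Sigma-I=\tilde R\tilde R^T+\Delta$, where

$$\tilde R:=R\Big(\frac{\Xi\Xi^T}P\Big)^{1/2}+\frac{WQ^T}{\sqrt P},\qquad\Delta:=\frac{W(I-Q^TQ)W^T}P-I .$$

Given $\Xi$, the matrix $WQ^T$ is standard Gaussian. By (5), $\mathbb E\|\Delta\|\lesssim\sqrt{N/P}$. Using $|\sqrt t-1|\le|t-1|$ and $\mathbb E\|\Xi\Xi^T/P-I\|_F^2=k(k+1)/P$, we also get

$$\mathbb E\|\tilde R-R\|_F^2\le\frac M2\cdot\frac{k(k+1)}P+\frac{Nk}P\le\frac{3Nk}P .$$

By Weyl's inequality, each eigenvalue discarded in forming $A$ has magnitude at most $\|\Delta\|$. Thus $A-\tilde R\tilde R^T$ has norm at most $2\|\Delta\|$ and rank at most $2k$.

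Restore the indices and put $\tilde H:=(\frac2M\sum_m\tilde R_m\tilde R_m^T)^{1/2}$. Since $H\succeq0$, we have $H=(\frac2M\sum_mR_mR_m^T)^{1/2}$. The two inequalities give

$$\mathbb E\|\hat H-\tilde H\|_F^2\le\frac8M\sum_mk_m\mathbb E\|\Delta_m\|\lesssim\frac NM\sqrt{\frac NP},\qquad\mathbb E\|\tilde H-H\|_F^2\le\frac{12N^2}{MP}.$$

The claim follows because $P\ge N$. ∎

### D. Proof of Proposition 6

Put $j:=\kappa k$ and $\delta:=1/36$, so that $j\asymp k\asymp N/M$. Let $\mathcal B$ be the space of block-diagonal matrices with $M$ blocks of size $k\times k$. For $B\in\mathcal B$, define

$$F(B):=\Gamma B\Gamma^T-\frac{\operatorname{tr}B}KI .$$

**Lemma 2.** *For sufficiently large $\kappa$, the following hold together with probability at least $1/2$.*

*D-1) All singular values of $\Gamma$ lie in $[1/2,2]$, and $\|\Gamma_m\|_F^2\le2N/M$ for all $m$.*

*D-2) For every $B\in\mathcal B$, at most $j$ singular values of $F(B)$ exceed $\delta\|B\|$.*

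**Proof:** By (5) and the chi-square tail bound, D-1) fails with probability at most $2\mathrm e^{-K/32}+M\mathrm e^{-Nk/8}$. This is below $1/4$ for large $\kappa$.

Consider the trilinear form $\varphi(U,B,V):=\operatorname{tr}(U^TF(B)V)$, where $U,V\in\mathbb R^{N\times j}$ and $B\in\mathcal B$ range over spectral unit balls. If D-2) fails, the leading singular vectors give $\sup|\varphi|>\delta j$.

The three balls have $1/6$-nets whose product has at most $13^{2Nj+Kk}\le13^{3jK/\kappa}$ points. By trilinearity, $\sup|\varphi|$ is at most twice the maximum on this product.

For a fixed triple, $\varphi$ is a centered quadratic form in the standard Gaussian vector $\sqrt K\operatorname{vec}\Gamma$. Its matrix $K^{-1}B^T\otimes VU^T$ has spectral norm at most $1/K$ and squared Frobenius norm at most $j/K$. By (6),

$$\Pr\{|\varphi|>\delta j/2\}\le2\exp(-c_1\delta^2jK/4).$$

For large $\kappa$, a union bound makes the probability that D-2) fails smaller than $1/4$. ∎

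Fix such a $\Gamma$. Condition D-1) gives $\operatorname{tr}C_m\le N$. The next lemma shows that a filter whose blocks $X\Gamma_m$ are approximately combinations of the columns of $H\Gamma_m$ must be close to a multiple of $H$, once it is clipped. No conditioning assumption on $H$ is needed.

**Lemma 3.** *Let $H\in\mathcal F$ and $X\in\mathcal H_N$. Suppose that $X\Gamma=H\Gamma B+E$, with $B\in\mathcal B$ and $\|B\|_F^2\le900K$. Then, for some $c\in\mathbb R$,*

$$\|\mathrm{clip}_{50}(X)-cH\|_F\le9\|E\|_F+100\sqrt{12j}.$$

**Proof:** Let $c_0$ minimize the $(K/2)$th largest singular value of $B-tI$ over $t\in\mathbb R$, and call the minimum $\tau$. A blockwise singular value decomposition gives an orthogonal projector $\Pi\in\mathcal B$ of rank $K/2$ with $\|(B-c_0I)\Pi\|\le\tau$. Define

$$c:=\frac2K\operatorname{tr}(B\Pi),\qquad D:=(B-cI)\Pi .$$

Then $|c|\le\sqrt{2/K}\,\|B\|_F\le50$ and $|c-c_0|\le\tau$. Hence $\|D\|\le2\tau$, and $\operatorname{tr}D=0$. By the minimality of $\tau$, there is also an orthogonal projector $\Pi'\in\mathcal B$ of rank $K/2$ with

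$$(B-cI)(B-cI)^T\succeq\tau^2\Pi' .$$

For $u\in\mathbb R^N$, write $a:=(X-cH)u$, $b:=Hu$ and $e:=E^Tu$. Then

$$a^T\Gamma=b^T\Gamma(B-cI)+e^T. \tag{8}$$

By D-2), all $u$ in some subspace $\mathcal U$ of codimension at most $3j$ satisfy

$$\|a^TF(\Pi)\|\le\delta\|a\|,\qquad\|b^TF(\Pi')\|\le\delta\|b\|,\qquad\|b^TF(D)\|\le2\delta\tau\|b\| .$$

Take $u\in\mathcal U$. Multiplying (8) on the right by $\Pi\Gamma^T$ gives

$$(\tfrac12-\delta)\|a\|\le2\delta\tau\|b\|+2\|e\|. \tag{9}$$

On the other hand,

$$\|b^T\Gamma(B-cI)\|^2\ge\tau^2\,b^T\Gamma\Pi'\Gamma^Tb\ge\tau^2\|b\|^2/4 .$$

Together with (8), this gives $\tau\|b\|\le4\|a\|+2\|e\|$. Substituting into (9) yields $(\frac12-9\delta)\|a\|\le(2+4\delta)\|e\|$, so $\|a\|\le9\|e\|$.

Let $Q$ project onto $\mathcal U$, and put $X_0:=X-Q(X-cH)Q$. Summing the last bound, squared, over an orthonormal basis of $\mathcal U$ gives $\|X-X_0\|_F\le9\|E\|_F$.

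Moreover, $X_0-cH$ has rank at most $6j$. Since $\|cH\|\le50$, at most $6j$ eigenvalues of $X_0$ lie outside $[-50,50]$. Thus $\mathrm{clip}_{50}(X_0)-cH$ has rank at most $12j$ and norm at most $100$. The lemma follows because clipping is nonexpansive. ∎

We now analyze Algorithm 1.

*Step 1: Coarse covariances suffice.* By (5), we have $\frac14\Sigma_m\preceq\hat\Sigma_m\preceq\frac94\Sigma_m$ for all $m$, except with probability $2M\mathrm e^{-N/2}\lesssim1/M$. Work on this event.

Define $q_0$ like $q$, with $\Sigma_m$ in place of $\hat\Sigma_m$. Then $\frac49q_0\le q\le4q_0$. Also $q_0(H)\le k$, because $HC_mH\preceq\Sigma_m$ has rank at most $k$. So $gH$, with $g\sim\mathcal N(0,1)$, is feasible in (4). The optimal value $\mu$ is therefore at least $\|H\|_F^2$.

*Step 2: Every retained draw is near a multiple of $H$.* For a retained draw $X$, put

$$E_m:=\Sigma_m^{-1}X\Gamma_m,\qquad B_m:=\frac M2\Gamma_m^THE_m .$$

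Let $E:=[E_1,\dots,E_M]$ and $B:=\mathrm{diag}(B_1,\dots,B_M)$. Direct substitution gives

$$X\Gamma=H\Gamma B+E,\qquad\|B\|_F^2+\frac M2\|E\|_F^2=Mq_0(X)\le900K .$$

By Lemma 3, whenever a draw is retained, $Y=cH+R$ for some scalar $c$ and some $R$ with $\|R\|_F\lesssim\sqrt k$.

*Step 3: Some retained draw is large.* Write the optimal Gaussian matrix as $X=\sum_ig_iX_i$, with fixed symmetric $X_i$ and independent standard normal $g_i$. Wick's formula and the inequality $\operatorname{tr}(X_iX_lX_iX_l)\le\operatorname{tr}(X_i^2X_l^2)$ give

$$\mathbb E\operatorname{tr}X^4\le3\operatorname{tr}\big[(\mathbb EX^2)^2\big]\le3\mu .$$

Put $\xi:=\|\mathrm{clip}_{50}(X)\|_F^2$. Since $\min\{t^2,50^2\}\ge t^2-t^4/10^4$, we have $\mathbb E\xi\ge\mu/2$. Also $\mathbb E\xi^2\le\mathbb E\|X\|_F^4\le3\mu^2$. The Paley–Zygmund inequality gives $\Pr\{\xi\ge\mu/4\}\ge1/48$, which is trivial if $\mu=0$.

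By Markov's inequality, a draw is discarded with probability at most $1/100$. Each draw is thus both retained and large with probability at least $1/100$. Except with probability $1/(2M)$, we obtain $\|Y\|_F\ge\|H\|_F/2$.

*Step 4: Rescaling.* If $Y=0$, then $H=0$ and the output is exact. Otherwise write $|A|:=\|A\Gamma\|_F$, a norm within a factor of two of $\|A\|_F$. The ratio $\lambda:=|H|/|Y|$ is at most $8$.

From $|\lambda cH+\lambda R|=|H|$ we get $\big|\lambda|c|-1\big|\cdot|H|\le\lambda|R|$. Choose $s\in\{-1,1\}$ with $sc\ge0$. Then $|\lambda Y-sH|\le2\lambda|R|\lesssim\sqrt k$. Replacing $|H|$ by $\hat T^{1/2}$ and clipping gives

$$\|\hat H-sH\|_F^2\lesssim k+(\hat T^{1/2}-|H|)^2\le k+\big|\hat T-|H|^2\big| .$$

Before truncation at zero, $\hat T$ is unbiased for $|H|^2$. Since $\|\Sigma_m\|\le3M$ and $\operatorname{tr}\Sigma_m\le2N$, its variance is

$$\frac8{M^2P}\sum_m\|\Sigma_m\|_F^2\le\frac{48N}P\le3 .$$

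Truncation only reduces its error. The good events therefore contribute $\lesssim(k+1)/N\lesssim1/M$ to the expected loss. The exceptional events have probability $\lesssim1/M$, and the loss never exceeds $4$. ∎
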